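\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newenvironment{proof}{\noindent\emph{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Cost of Commitment in Online Speed Scaling for Profit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jobs with deadlines and values arrive online at machines whose power at speed $z$ is $z^{\alpha}$, $\alpha>1$. The profit of a schedule is the value it completes minus the energy it spends. We ask what a scheduler with extra speed gains from the right to abandon a job it has accepted.

Without that right, we determine the whole tradeoff. On one machine or on unrelated machines, a deterministic algorithm can be $\rho$-competitive if and only if its speed is at least $\rho^{1/\alpha}/((1+\rho)^{1/\alpha}-1)$. Thus the ratio at speed $1/(1-\epsilon)$ grows like $\epsilon^{-\alpha}$, and matching the offline optimum takes speed about $\alpha/\ln 2$.

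With that right, we determine both ends of the tradeoff. For fixed $\alpha$ and $\epsilon\to0$, the best deterministic ratio is $\Theta(\epsilon^{-1}\log\log(1/\epsilon))$, on one machine or on unrelated machines without migration. On one machine, the speed needed to match the offline optimum is $\log_2\alpha\pm O(\log\log\alpha)$ as $\alpha\to\infty$, with or without randomization.
\end{abstract}

\section{Introduction}

An online scheduler that pays for its energy invests in a job before it earns anything from it. When a better job appears, it can speed up and serve both, refuse the newcomer, or write off the investment. Pruhs and Stein \cite{PS} showed that this dilemma rules out a bounded competitive ratio for the \emph{profit}, which is completed value minus energy. The problem is therefore studied with \emph{resource augmentation} \cite{KP}. A \emph{$\sigma$-speed} algorithm pays $(z/\sigma)^{\alpha}$ per unit of time for running at speed $z$, while the offline optimum pays $z^\alpha$. It is \emph{$\rho$-competitive} if $\rho\cdot\ALG\ge\OPT$ on every instance, where $\ALG$ and $\OPT$ are the two profits. Throughout, we write $\sigma=1/(1-\epsilon)$.

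Two kinds of algorithms have been proposed. The one in \cite{PS} has ratio $O(1/\epsilon^{3})$ and does not promise to finish the jobs it starts. The primal-dual algorithm of Nguyen \cite[Section 4]{Thang}, designed for unrelated machines, is \emph{committed}: it accepts or rejects each job at its release, and it completes every accepted job. Commitment is not a requirement in \cite{Thang}. It comes from the framework used there, which assigns each item once and for all. This raises the question studied here: \emph{how much profit, or how much speed, does commitment cost?}

\subsection{Approaches and Contribution}

All our results concern the power function $z^{\alpha}$ and preemptive schedules without migration. Values, volumes and deadlines are arbitrary.

\begin{enumerate}
\item \emph{With commitment} (Theorem~\ref{thm:commit}). For $\alpha>1$ and $\rho\ge1$, a deterministic committed $\sigma$-speed $\rho$-competitive algorithm exists if and only if
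\begin{equation}\label{eq:curve}
\sigma\ \ge\ \frac{\rho^{1/\alpha}}{(1+\rho)^{1/\alpha}-1}.
\end{equation}
The condition is the same for one machine and for unrelated machines.

\item \emph{Without commitment, at small augmentation} (Theorem~\ref{thm:small}). For fixed $\alpha>1$ and $\epsilon\to0$, the optimal deterministic ratio is $\Theta(\epsilon^{-1}\log\log(1/\epsilon))$. The algorithm works on unrelated machines, and the lower bound uses one machine. For this power function, the result improves the $O(1/\epsilon^3)$ of \cite{PS} and shows that $O(1/\epsilon)$ is impossible. By (\ref{eq:curve}), the committed ratio is $(1+o(1))\epsilon^{-\alpha}$.

\item \emph{Without commitment, at ratio one} (Theorem~\ref{thm:one}). On one machine and for $\alpha\to\infty$, speed $\log_2\alpha+O(\log\log\alpha)$ lets a deterministic algorithm earn at least $\OPT$. Even a randomized algorithm needs speed $\log_2\alpha-O(\log\log\alpha)$ to do so. By (\ref{eq:curve}), the threshold for deterministic committed algorithms is $1/(2^{1/\alpha}-1)=\alpha/\ln2+O(1)$, which is exponentially larger.
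\end{enumerate}

The other value-based objective of \cite{Thang}, energy plus lost value, equals the total released value minus the profit. Hence the statements about ratio one hold for that objective too. We do not determine the uncommitted tradeoff between its two ends.

\paragraph{A correction.}
Theorem 2 of \cite{Thang} states ratio $1/\epsilon$ for its committed algorithm whenever $\epsilon\ge1-\alpha^{-1/\alpha}$. This cannot hold in the whole range. For $\alpha=2$ and $\epsilon=1/3$ it would give ratio $3$ at speed $3/2$, whereas (\ref{eq:curve}) requires speed $\sqrt3$. Our second result shows that, for fixed $\alpha$ and small $\epsilon$, abandoning jobs recovers the stated ratio up to a doubly logarithmic factor.

\paragraph{Pricing interruptions.}
For the second result, each job reserves a set of times, which later jobs may buy from it. An interrupted job catches up by accelerating, and this gets harder as its reservation runs out. We charge a price proportional to $1/(x\ln(e/x))$ when about a fraction $x$ of the reservation remains. This price pays for every pattern of interruptions. Its integral is the $\log\log$ factor.

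\paragraph{Overflowing pools.}
For the third result, the volume of a job is poured into a sequence of pools, each of which holds slightly more than the optimum could process. A full pool certifies that there is work which the optimum leaves undone. The value of such work pays for our energy and for the jobs we lose. The pools form a search tree over value densities, and only about $\log_2\alpha$ of them need to run together.

\subsection{Related work}

Speed scaling with deadlines was introduced by Yao, Demers and Shenker \cite{YDS}. We use the online algorithm of Bansal, Kimbrel and Pruhs \cite{BKP} as a subroutine. For energy plus lost value without augmentation, Chan, Lam and Li \cite{CLL} obtained ratio $\alpha^\alpha+2e\alpha$, and Kling and Pietrzyk \cite{KlP} obtained $\alpha^\alpha$; see also \cite{Thang}. Such bounds give no multiplicative guarantee on the profit.

On fixed-speed unrelated machines without energy costs, Im and Moseley \cite{IM} gave a $(1+\epsilon)$-speed $O(1/\epsilon^2)$-competitive algorithm for general profit functions. Eberle \cite{Eb} obtained $O(1/\epsilon)$ for weighted throughput with slack $\epsilon$. Commitment for fixed-speed throughput is studied in \cite{CEMSS,EMS}. When value densities differ by a factor of at most $\xi$, Lam and To \cite{LT} achieved ratio one with speed $O(\log\xi)$, and Chrobak et al.\ \cite{Ch} proved that speed $\Omega(\log\log\xi)$ is necessary. Section~\ref{sec:one} borrows density classes with admission control from the former. From the latter it borrows the plan of a lower bound with exponentially growing values and an input that may stop at any time. Its tree has the binomial shape familiar from Bentley and Saxe \cite{BS}.

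Our committed algorithm is the water-filling rule of \cite{KlP,Thang} with a different acceptance test. Its analysis follows that of greedy load balancing in the $\ell_\alpha$ norm \cite{Aw,Car}, where Caragiannis \cite{Car} obtained the constant $1/(2^{1/\alpha}-1)$. Online welfare maximization with convex production costs \cite{BGMS,HK} is closely related. In Section~\ref{sec:small}, a newcomer must outbid a multiple of the damage it causes. This principle is standard in allocation with cancellations \cite{BHK}.

\subsection{Organization}
Section~\ref{sec:frame} fixes the model. Section~\ref{sec:commit} treats committed algorithms. Sections~\ref{sec:small} and~\ref{sec:one} treat uncommitted algorithms at small augmentation and at ratio one. These three sections are independent of each other. The appendix proves two standard facts.

\section{Framework}\label{sec:frame}

An instance has finitely many jobs. Job $j$ is revealed at time $r_j$. It has a window $I_j=[r_j,d_j)$, a value $a_j>0$, and a volume $p_{ij}>0$ on machine $i$, written $p_j$ if there is one machine. Jobs with equal release times are presented one by one. The value is earned if the whole volume is processed on one machine during $I_j$. As in the programs of \cite{Thang}, a machine may divide its speed among several jobs. Energy spent on unfinished jobs is paid in full. For a randomized algorithm, $\ALG$ is the expected profit on a fixed instance.

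We put $c=\sigma^{-\alpha}=(1-\epsilon)^\alpha$, so the algorithm pays $c\int s(t)^\alpha dt$ for a speed profile $s$. Time intervals are half-open, and $|V|$ is the measure of a set $V$ of times. By Jensen's inequality, processing volume $p$ within time $\tau$ costs the algorithm at least $c\,p^\alpha/\tau^{\alpha-1}$.

We fix an optimal offline schedule, with completed set $J^*$ and energy $E^*$. By \cite{YDS}, we may assume that each machine runs one job at a time, and that each $j\in J^*$ runs at constant speed on a finite union of intervals $T_j^*\subseteq I_j$. The total value of a set $J$ of jobs is denoted by $a(J)$.

\section{Maximizing Profit with Commitment}\label{sec:commit}

\paragraph{The problem.}
The machines are unrelated. Each job is accepted or rejected at its release, and exactly the accepted jobs are completed. Fix $\rho\ge1$ and let
\[
\beta=(1+\rho)^{-1/\alpha},\qquad \theta=(1-\beta)^{\alpha-1},\qquad
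\mu=\Bigl(\frac{1-\beta}{\beta}\Bigr)^{\alpha}.
\]
Condition (\ref{eq:curve}) says that $\rho c\le\mu$.

\paragraph{Algorithm.}
Maintain a speed profile $u_i$ for each machine, initially zero. When $j$ arrives, let $\Delta_{ij}$ be the minimum of $\int[(u_i+x)^\alpha-u_i^\alpha]\,dt$ over profiles $x\ge0$ supported on $I_j$ with $\int x=p_{ij}$. Water-filling attains this minimum. Set
\[
\gamma_j=\max\bigl\{0,\ \max_i\,(a_j-\theta\Delta_{ij})\bigr\}.
\]
If $\gamma_j=0$, reject $j$. Otherwise run $j$ on a maximizing machine $i$ with the minimizing profile $x$, and add $x$ to $u_i$.

\begin{lemma}\label{lem:cup}
If $\rho c\le\mu$, the algorithm is $\rho$-competitive.
\end{lemma}
\begin{proof}
Let $u_i$ be the final profiles and $N=\sum_i\int u_i^\alpha$. The increments of the accepted jobs sum to $N$, so $\ALG=\sum_j\gamma_j+(\theta-c)N$.

Suppose that the optimum runs $j$ on machine $i$ with profile $x_j$, and let $s_i$ be the sum of these profiles on $i$. The expression $(u+x)^\alpha-u^\alpha$ is nondecreasing in $u$, so $a_j\le\gamma_j+\theta\int[(u_i+x_j)^\alpha-u_i^\alpha]$. It is also superadditive in $x$. Hence
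\[
\OPT\le\sum_j\gamma_j+\sum_i\int\bigl[\theta(u_i+s_i)^\alpha-\theta u_i^\alpha-s_i^\alpha\bigr]
\le\sum_j\gamma_j+\theta(\beta^{1-\alpha}-1)N.
\]
The last step uses the convexity inequality $(u+s)^\alpha\le\beta^{1-\alpha}u^\alpha+(1-\beta)^{1-\alpha}s^\alpha$. Finally,
\[
\rho\theta-\theta(\beta^{1-\alpha}-1)=\theta(\beta^{-\alpha}-\beta^{1-\alpha})=\mu\ge\rho c .
\]
So the coefficient of $N$ is at most $\rho(\theta-c)$. As $\rho\ge1$ and $\gamma_j\ge0$, we get $\OPT\le\rho\,\ALG$.
\end{proof}

\begin{lemma}\label{lem:clow}
If $\rho c>\mu$, no deterministic committed algorithm is $\rho$-competitive on one machine.
\end{lemma}
\begin{proof}
Suppose that one is. Present jobs $0,1,2,\dots$ with window $[0,1)$, such that jobs $0,\dots,k$ have total volume $(1+\rho)^{k/\alpha}$. Then $p_k^\alpha=\mu(1+\rho)^{k-1}$ for $k\ge1$. Starting from $G_{-1}=0$, define
\[
a_k=p_k^\alpha+\rho G_{k-1}+1,\qquad G_k=a_0+\dots+a_k-c(1+\rho)^k .
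\]
An algorithm that accepts exactly the jobs $0,\dots,k$ earns at most $G_k$.

Assume that jobs $0,\dots,k-1$ were accepted and $G_{k-1}\ge0$. Job $k$ alone gives the optimum a profit of $\rho G_{k-1}+1$, and the input may end with it. So the algorithm must accept job $k$, and $G_k\ge0$ must hold. By induction, $G_k\ge0$ for all $k$. However, for $k\ge1$,
\[
\frac{G_k}{(1+\rho)^k}=\frac{G_{k-1}}{(1+\rho)^{k-1}}+\frac1{(1+\rho)^k}-\frac{\rho c-\mu}{1+\rho}.
\]
The middle terms have a finite sum, so $G_k$ is eventually negative, a contradiction.
\end{proof}

The two lemmas give the exact tradeoff.

\begin{theorem}\label{thm:commit}
Let $\alpha>1$ and $\rho\ge1$. On one machine, and on unrelated machines, a deterministic committed $\sigma$-speed $\rho$-competitive algorithm exists if and only if $\sigma\ge\rho^{1/\alpha}/((1+\rho)^{1/\alpha}-1)$.
\end{theorem}

The condition can be written as $\epsilon\ge\rho^{-1/\alpha}+1-(1+1/\rho)^{1/\alpha}$. The right-hand side is positive and equals $\rho^{-1/\alpha}-O(1/\rho)$. For fixed $\alpha$ and $\epsilon\to0$, the best ratio is therefore $(1+o(1))\epsilon^{-\alpha}$.

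\section{Maximizing Profit with Small Augmentation}\label{sec:small}

\paragraph{The problem.}
The machines are unrelated, $0<\epsilon<1$, and accepted jobs may be abandoned. Define
\[
\eta=\frac{\epsilon^2}{12},\qquad w(x)=\frac1{x\ln(e/x)},\qquad
\Lambda=\int_\eta^1w(x)\,dx=\ln\ln\frac{12e}{\epsilon^2}\ \ge1 .
\]

\subsection{The Algorithm}

\paragraph{Reservations.}
Each machine $i$ has a price function $\Pi_i(t)$, initially zero. When $j$ arrives, choose a machine $i$ and a set $T\subseteq I_j$ of positive measure that maximize
\begin{equation}\label{eq:bid}
a_j-\frac{p_{ij}^\alpha}{|T|^{\alpha-1}}-2\int_T\Pi_i(t)\,dt .
\end{equation}
If the maximum is not positive, reject $j$ and set $\gamma_j=0$. Otherwise accept $j$, let $\gamma_j$ be the maximum, and reserve $T_j=T$ on machine $i$. Write $E_j=p_{ij}^\alpha/|T_j|^{\alpha-1}$ for the \emph{nominal energy} of $j$ and $y_j=\int_{T_j}\Pi_i$ for its \emph{payment}. Thus
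\begin{equation}\label{eq:split}
a_j=\gamma_j+E_j+2y_j .
\end{equation}
The \emph{position} of a time $t\in T_j$ is
\[
x_j(t)=\eta+(1-\eta)\frac{|T_j\cap[t,\infty)|}{|T_j|}.
\]
It decreases from $1$ to $\eta$ along $T_j$. After accepting $j$, add to $\Pi_i$ the function
\[
\pi_j(t)=7\alpha\,a_j\,w(x_j(t))\,\frac{1-\eta}{|T_j|}\quad\text{for }t\in T_j,
\qquad \pi_j(t)=0\quad\text{otherwise}.
\]
A change of variables gives $\int\pi_j=7\alpha\Lambda a_j$.

The maximum in (\ref{eq:bid}) is attained by a finite union of intervals, and we choose such a set. Indeed, $\Pi_i$ consists of finitely many pieces, each analytic on a closed interval. For given $|T|$, the best set is a sublevel set of $\Pi_i$ in $I_j$, with ties broken from left to right. The resulting objective is continuous in $|T|$ and tends to $-\infty$ as $|T|\to0$.

\paragraph{Execution.}
Each time on a machine belongs to the last job that reserved it. Let $D_j\subseteq T_j$ be the set of times that $j$ loses to later jobs, and let $X_j\subseteq[\eta,1]$ be the set of their positions. Define
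\[
\kappa_j(x)=\int_{X_j\cap[x,1]}w(y)\,dy,\qquad
m_j(x)=\exp\Bigl(\int_{X_j\cap[x,1]}\frac{dy}{y}\Bigr).
\]
At position $x$, both quantities depend only on the past. Job $j$ is abandoned once $\kappa_j(x)>1/(2\alpha)$. Until it is completed or abandoned, it runs at each time $t\in T_j\setminus D_j$ with speed
\[
\frac{1-\eta}{1-\epsilon/2}\cdot\frac{p_{ij}}{|T_j|}\cdot m_j(x_j(t)).
\]

\subsection{Analysis}

Let $\kappa_j=\kappa_j(\eta)$ and $q=(1-\epsilon/2)^\alpha$. The next lemma shows that the price of the lost times covers their whole effect on a job.

\begin{lemma}\label{lem:damage}
For every accepted job $j$, the value earned from $j$ minus the energy spent on $j$ is at least $a_j-qE_j-\int_{D_j}\pi_j$.
\end{lemma}
\begin{proof}
For $x\le y\le 1$ we have $1/y\le w(y)\ln(e/x)$. Therefore
\begin{equation}\label{eq:m}
m_j(x)\le(e/x)^{\kappa_j(x)} .
\end{equation}

We first bound the energy. Let $b=\min\{\alpha\kappa_j,1/2\}$. Whenever $j$ runs, (\ref{eq:m}) gives $m_j(x)^\alpha\le(e/x)^b$. Since $1-\epsilon\le(1-\epsilon/2)^2$, the energy spent on $j$ is at most
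\[
qE_j\int_0^1(e/x)^b\,dx=qE_j\frac{e^b}{1-b}\le qE_j(1+5b)\le qE_j+5\alpha\kappa_ja_j .
\]
The first inequality holds at $b=0$ and $b=1/2$, and in between by convexity. The second uses $E_j\le a_j$.

We now bound the lost value. Almost everywhere, the derivative of $x\,m_j(x)$ is $0$ on $X_j$ and $m_j(x)$ outside $X_j$. If $\kappa_j\le1/(2\alpha)$, then (\ref{eq:m}) yields
\[
\int_{[\eta,1]\setminus X_j}m_j(x)\,dx=1-\eta\,m_j(\eta)\ge1-\sqrt{e\eta}\ge1-\epsilon/2 .
\]
The prescribed speed processes $p_{ij}/(1-\epsilon/2)$ times this integral, so $j$ is completed. If $\kappa_j>1/(2\alpha)$, the lost value is at most $a_j\le2\alpha\kappa_ja_j$. The lemma follows because $\int_{D_j}\pi_j=7\alpha\kappa_ja_j$.
\end{proof}

\begin{lemma}\label{lem:sup}
The algorithm is $30(\alpha+2/\epsilon)\Lambda$-competitive.
\end{lemma}
\begin{proof}
Let $J$ be the set of accepted jobs. Every time in $D_j$ was reserved by a later job, whose payment includes $\pi_j$ at that time. Hence $\sum_{j\in J}\int_{D_j}\pi_j\le\sum_{j\in J}y_j$. By (\ref{eq:split}), $0\le y_j\le(a_j-E_j)/2$. Lemma~\ref{lem:damage} then gives
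\[
\ALG\ge\sum_{j\in J}(a_j-qE_j-y_j)\ge\sum_{j\in J}\Bigl(\frac{a_j-E_j}2+(1-q)E_j\Bigr)\ge\frac{1-q}2\,a(J).
\]

For the optimum we use weak duality. Suppose that it runs $j$ on machine $i$. The pair $(i,T_j^*)$ was a candidate in (\ref{eq:bid}), and prices only increase. So its profit from $j$ is at most $\gamma_j+2\int_{T_j^*}\Pi_i$, with the final prices. The sets $T_j^*$ on one machine are disjoint, and thus
\[
\OPT\le\sum_j\gamma_j+2\sum_i\int\Pi_i\le(1+14\alpha\Lambda)\,a(J)\le15\alpha\Lambda\,a(J).
\]
Finally, $q\le1/(1+\alpha\epsilon/2)$ implies $1/(1-q)\le1+2/(\alpha\epsilon)$.
\end{proof}

The lower bound starts with a barely profitable job. It then offers a sequence of jobs, each covering almost all the time that the first job has left.

\begin{lemma}\label{lem:slow}
For fixed $\alpha>1$ and $\epsilon\to0$, every deterministic algorithm on one machine has ratio $\Omega(\epsilon^{-1}\log\log(1/\epsilon))$.
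\end{lemma}
\begin{proof}
Constants in this proof depend on $\alpha$, and $\epsilon$ is sufficiently small. In particular, $c\ge2/3$. Define $x_1>x_2>\cdots$ by
\[
2x_1^{\alpha-1}=(4\alpha)^{-\alpha},\qquad x_{k+1}=x_k^{(2\alpha+1)/(\alpha-1)} .
\]
Then $x_k\le1/4$, so $x_{k+1}^{\alpha-1}\le\frac14(x_k/4)^\alpha$. Put $\nu=\min\{1,\alpha-1\}/2$, and let $n$ be the last index with $x_n\ge\epsilon^\nu$. We have $n=\Theta(\log\log(1/\epsilon))$.

Job $0$ has window $[0,1)$, volume $1$ and value $1+\epsilon$. For $1\le k\le n$, job $k$ has window $I_k=[1-x_k,1-x_{k+1})$, volume $z_k|I_k|$ and value $H_k+1/4$, where
\[
z_k=(16/x_k)^{1/(\alpha-1)},\qquad H_k=z_k^\alpha|I_k|\le16z_k=O(\epsilon^{-1/2}).
\]
Completing job $k$ costs the algorithm at least $cH_k$. Since $1-c\le\alpha\epsilon$, we have
\begin{equation}\label{eq:gain}
a_k-cH_k\le3/8 .
\end{equation}

Let $\mathcal I_k$ consist of jobs $0,\dots,k$. Its optimum is positive, so an algorithm with a finite ratio has positive profit on every $\mathcal I_k$. We claim that on $\mathcal I_n$ such an algorithm completes none of the jobs $1,\dots,n$.

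Suppose that $k\ge1$ is the first one it completes. Put $x=x_k$, and let $v$ be the remaining volume of job $0$ at time $1-x$. Until that time, the algorithm acts as it does on $\mathcal I_{k-1}$. On $\mathcal I_{k-1}$ its only income comes from job $0$. It must therefore run that job with a profile $s$ such that $\int_0^1s=1$ and $\int_0^1s^\alpha<(1+\epsilon)/c=1+O(\epsilon)$. This has two consequences.
\begin{itemize}
\item The function $\phi(y)=y^\alpha-1-\alpha(y-1)$ is convex and nonnegative, and it decreases on $[0,1]$. By Jensen's inequality, $x\phi(v/x)\le\int_0^1\phi(s)=O(\epsilon)$. As $x\ge\sqrt\epsilon$ and $\phi(1/2)>0$, we get $v>x/2$.
\item We have $v^\alpha/x^{\alpha-1}\le\int_0^1s^\alpha\le2$, so $v\le1/(4\alpha)$. The energy spent before time $1-x$ is thus at least $c(1-v)^\alpha\ge3c/4\ge1/2$.
\end{itemize}

Now consider $\mathcal I_k$, on which the algorithm completes job $k$ and none of the jobs $1,\dots,k-1$. If it does not complete job $0$, then by (\ref{eq:gain}) its profit is at most $3/8-1/2<0$. If it does, it processes at least $x/4$ of job $0$ during $I_k$, or at least $x/4$ after $I_k$. In the first case, the energy during $I_k$ is at least
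\[
c\,|I_k|\Bigl(z_k+\frac{x}{4|I_k|}\Bigr)^\alpha\ge c\Bigl(H_k+\alpha z_k^{\alpha-1}\frac x4\Bigr)\ge cH_k+2 .
\]
In the second case, the energy after $I_k$ is at least $c(x/4)^\alpha/x_{k+1}^{\alpha-1}\ge4c\ge2$. In both cases the profit is at most $1+\epsilon+3/8-2<0$. This contradiction proves the claim.

On $\mathcal I_n$, the algorithm therefore earns at most $1+\epsilon-c\le(\alpha+1)\epsilon$. The windows $I_1,\dots,I_n$ are disjoint, so $\OPT\ge n/4$.
\end{proof}

Lemmas~\ref{lem:sup} and~\ref{lem:slow} prove the following.

\begin{theorem}\label{thm:small}
Fix $\alpha>1$ and allow jobs to be abandoned. As $\epsilon\to0$, the optimal deterministic ratio at speed $1/(1-\epsilon)$ is $\Theta(\epsilon^{-1}\log\log(1/\epsilon))$, both on one machine and on unrelated machines without migration.
\end{theorem}

\section{Matching the Offline Profit on a Single Machine}\label{sec:one}

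\paragraph{The problem.}
There is one machine, jobs may be abandoned, and we require $\ALG\ge\OPT$. We assume $\alpha\ge4$. Hidden constants in this section are absolute.

\paragraph{Preliminaries.}
We use the online algorithm BKP \cite{BKP}. It completes every job given to it, and for $\alpha\ge2$ its value of $\int s^\alpha$ is at most $2(\alpha/(\alpha-1))^\alpha e^\alpha$ times the offline minimum. In particular, for $\alpha\geq 4$ the norm $\|s\|_\alpha=(\int s^\alpha)^{1/\alpha}$ of its speed is at most $6$ times that of any schedule completing the same jobs.

The \emph{level} of job $j$ is the integer $\ell_j=\lfloor\log_2(a_j/p_j)\rfloor$. Put $z_\ell=2^{(\ell+1)/(\alpha-1)}$. If the optimum runs $j$ at speed $z$, then $p_jz^{\alpha-1}\le a_j$, since otherwise it would drop $j$. So $z\le z_{\ell_j}$. Consequently, for every level $\ell$ and every measurable set $V$ of times,
\begin{equation}\label{eq:opt}
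\sum_{j\in J^*:\ \ell_j\le\ell,\ I_j\subseteq V}p_j\ \le\ z_\ell|V| .
\end{equation}
Jobs with $p_j>z_{\ell_j}|I_j|$ are not in $J^*$. We discard them on arrival and ignore them from now on.

Let $L=\lfloor\alpha-1\rfloor$, and let $n$ be the least integer with $\binom{2n}{n}\ge L$. From $\binom{2m}m\ge4^m/(2m+1)$, applied with $m=n-1$, we get $4^n<8nL$. Hence $2n\le\log_2\alpha+O(\log\log\alpha)$. Set
\[
\delta=1/n,\qquad g=\lceil\log_2(2^{10}n^2)\rceil=O(\log n).
\]

Partition the integers into \emph{blocks} of $L$ consecutive levels. Within a block, the numbers $z_\ell$ differ by a factor of at most $2$. For each block, take a full binary tree whose leaves are its levels in increasing order, and in which every path from the root has at most $n$ left turns and at most $n$ right turns. Such a tree exists: by induction and Pascal's rule, $i$ left and $k$ right turns allow any number of leaves from $1$ to $\binom{i+k}{i}$.

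Every level $v$ is the smallest leaf of exactly one node that is a root or a right child. Let $R_v=\{v,\dots,h_v\}$ be the leaves of that node. If the node is a root, call $v$ an \emph{entry} level. Otherwise its parent has leaves $\{v^-,\dots,h_v\}$ for some $v^-<v$, and $R_v\subseteq R_{v^-}$.

\begin{lemma}\label{lem:tree}
For every integer $\lambda$, the sum of $z_{h_v}$ over the non-entry levels $v$ with $v^-\le\lambda<h_v+g$ is at most $(2n+O(\log n))\,z_\lambda$.
\end{lemma}
\begin{proof}
Associate with $v$ the parent node above. Distinct levels give distinct nodes. Let $\lambda'=\lambda-g+1$. If $v\le\lambda'$, the path to leaf $\lambda'$ turns right at this node. If $v>\lambda$, the path to leaf $\lambda$ turns left there. Fewer than $g$ other values of $v$ exist. So the sum has at most $2n+g$ terms.

A term exceeds $z_\lambda$ only if its node is an ancestor of leaf $\lambda$. If that node has $k$ leaves, the term is at most $2^{k/L}z_\lambda\le(1+k/L)z_\lambda$. The ancestor at depth $d$ has $k\le 2^{2n-d}$, and so $k/L\le\min\{1,8n2^{-d}\}$. These bounds sum to $O(\log n)$.
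\end{proof}

\subsection{The Algorithm}

\paragraph{Pools.}
Jobs are cut into \emph{pieces} of positive volume, which inherit the window of the job and are placed in pools. The \emph{load} of a pool on a set $V$ is the volume of all pieces ever placed in it whose windows lie in $V$. A pool of \emph{capacity} $b$ keeps its load on every interval $I$ at most $b|I|$. The same bound then holds for finite unions of intervals, by considering their components. Such a set is \emph{tight} if equality holds. Load is supermodular, so a union of tight sets is tight.

Every level $v$ has a \emph{shared pool} of capacity $b_v=(1+\delta)z_{h_v}$ and a \emph{private pool} of capacity $18z_v$. Note that $b_v\le4z_\ell$ for all $\ell\in R_v$.

\paragraph{Admission.}
When a job $j$ of level $\ell$ arrives, do the following.
\begin{enumerate}
\item Visit the shared pools $v$ with $\ell\in R_v$ in increasing order of $v$. The last one is $v=\ell$. Place in each pool as much of the remaining volume of $j$ as its capacity allows.
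\item If some volume remains, place all of it in private pool $\ell$, provided that the capacity allows this. Otherwise \emph{reject} $j$. Its pieces stay in the shared pools and are executed like any others.
\end{enumerate}
If volume remains after the visit to shared pool $v$, then $I_j$ lies in a tight interval of that pool. A tight interval stays tight. Let $\lambda(t)$ be the largest $v$ such that, at time $t$, shared pool $v$ has a tight interval containing $t$. If there is none, put $\lambda(t)=-\infty$ and $z_{-\infty}=0$.

\paragraph{Execution.}
A piece is \emph{pending} if it is unfinished and the current time is in its window. The speed of the machine is the sum of the following speeds.
\begin{enumerate}
\item One copy of BKP runs all pieces in the shared pools of the entry levels.
\item Every other shared pool $v$ is \emph{enabled} when $\lambda(t)<h_v+g$. Private pool $\ell$ is enabled when $\lambda(t)<\ell+g$. Each enabled pool runs its pending piece of earliest deadline, if it has one, at $1+\delta$ times its capacity.
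\end{enumerate}

\subsection{Analysis}

\paragraph{Notations.}
A job is \emph{late} if it is not rejected but one of its pieces misses the deadline. Let $C$ be the set of jobs that are neither rejected nor late. These jobs are completed. The \emph{surplus} is $S=a(C\setminus J^*)$. If $S_\ell$ is the volume of the level-$\ell$ jobs in $C\setminus J^*$, then $\sum_\ell2^\ell S_\ell\le S$.

When a job $j$ of level $\ell$ is rejected, its remainder would overfill the private pool on some interval $I\supseteq I_j$. Since $p_j\le z_\ell|I_j|$, that pool already has load at least $17z_\ell|I|$ on $I$. Fix one such \emph{witness} $I$ for each rejected job. At the end of the run, define:
\begin{itemize}
\item $U_\ell$, the union of the witnesses of level $\ell$;
\item $F_\ell$, the union of the windows of the late jobs of level $\ell$;
\item $Q_v$, the union of the tight intervals of shared pool $v$;
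\item $Y_v$, the volume placed in shared pool $v$ by jobs outside $J^*$.
\end{itemize}
Their weighted totals are the finite sums
\[
\mathcal U=\sum_\ell2^\ell z_\ell|U_\ell|,\qquad
\mathcal F=\sum_\ell2^\ell z_\ell|F_\ell|,\qquad
\mathcal Q=\sum_v2^vz_v|Q_v|,\qquad
\mathcal Y=\sum_v2^vY_v .
\]

\begin{lemma}\label{lem:value}
We have $\delta\mathcal Q\le\mathcal Y\le4S$ and $a(C)\ge a(J^*)+S/2$.
\end{lemma}
\begin{proof}
\emph{Shared pools.} Pool $v$ has load $(1+\delta)z_{h_v}|Q_v|$ on $Q_v$. By (\ref{eq:opt}), jobs of $J^*$ contribute at most $z_{h_v}|Q_v|$. Hence $Y_v\ge\delta z_v|Q_v|$. The rejected and late jobs of a level $\ell\in R_v$ have their windows in $U_\ell\cup F_\ell$. They therefore place at most $b_v|U_\ell\cup F_\ell|$ in pool $v$, which gives
\[
Y_v\le\sum_{\ell\ge v}\bigl(S_\ell+4z_\ell|U_\ell|+4z_\ell|F_\ell|\bigr).
\]
Multiply by $2^v$ and sum, using $\sum_{v\le\ell}2^v=2^{\ell+1}$:
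\begin{equation}\label{eq:shared}
\delta\mathcal Q\le\mathcal Y\le2S+8\,\mathcal U+8\mathcal F .
\end{equation}

\emph{Private pools.} By Lemma~\ref{lem:cover}, some disjoint witnesses of level $\ell$ have a union $V$ with $|V|\ge|U_\ell|/2$. The load of private pool $\ell$ on $V$ is at least $17z_\ell|V|$. Jobs of $J^*$ contribute at most $z_\ell|V|$, late jobs at most $18z_\ell|F_\ell|$, and rejected jobs nothing. So $8z_\ell|U_\ell|\le S_\ell+18z_\ell|F_\ell|$, and
\begin{equation}\label{eq:private}
8\,\mathcal U\le S+18\mathcal F .
\end{equation}

\emph{Late jobs.} Let $j$ be a late job of level $\ell$, and put $Z=\bigcup_{v\ge\ell+g}Q_v$. BKP misses no deadline, so $j$ has an unfinished piece in a private or non-entry pool, of capacity $b$ say. That pool is enabled at all times outside $Z$. Lemma~\ref{lem:edf} gives an interval $I\supseteq I_j$ with $(1+\delta)b|I\setminus Z|<b|I|$. Thus $|I\cap Z|\ge\delta|I|/2$. Applying Lemma~\ref{lem:cover} to these intervals yields $|F_\ell|\le(4/\delta)\sum_{v\ge\ell+g}|Q_v|$. Since $z_\ell$ increases with $\ell$,
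\begin{equation}\label{eq:late}
\mathcal F\le\frac8\delta\,2^{-g}\mathcal Q\le\frac{\delta\mathcal Q}{128}\le\frac{\mathcal Y}{128}.
\end{equation}

Inequalities (\ref{eq:shared})--(\ref{eq:late}) give $\mathcal Y\le3S+26\mathcal F\le3S+\mathcal Y/4$, so $\mathcal Y\le4S$. Then $\mathcal F\le S/32$ and $\mathcal U\le25S/128$. Every job in $J^*\setminus C$ is rejected or late. By (\ref{eq:opt}),
\[
a(J^*\setminus C)\le\sum_\ell2^{\ell+1}z_\ell|U_\ell\cup F_\ell|\le2(\mathcal U+\mathcal F)\le S/2 .
\]
The lemma follows from $a(C)=a(J^*)+S-a(J^*\setminus C)$.
\end{proof}

\begin{lemma}\label{lem:energy}
For a suitable $\sigma=2n+O(\log n)$, the algorithm pays at most $E^*+S/2$ for energy.
\end{lemma}
\begin{proof}
Put $B=E^*+S/2$. Let $s_1$ be the speed of BKP, and $s_2$ the total speed of the other pools.

If a non-entry shared pool $v$ has a pending piece at time $t$, then the job of that piece overflowed pool $v^-$, so $\lambda(t)\ge v^-$. Likewise, a pending piece in private pool $\ell$ implies $\lambda(t)\ge\ell$. Hence the running shared pools are among those of Lemma~\ref{lem:tree}, and at most $g$ private pools run, each at speed at most $36z_{\lambda(t)}$. It follows that $s_2(t)\le Wz_{\lambda(t)}$, where
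\[
W=(1+\delta)^2(2n+O(\log n))+36g=2n+O(\log n).
\]
We have $z_v^\alpha=2^{v+1}z_v$, and $\lambda(t)=v$ implies $t\in Q_v$. By Lemma~\ref{lem:value},
\[
\int z_{\lambda(t)}^\alpha\,dt\le2\mathcal Q\le8nS\le16nB .
\]
Thus $\|s_2\|_\alpha\le W(16n)^{1/\alpha}B^{1/\alpha}$.

To bound $s_1$, we exhibit an offline schedule for the entry pools. Their pieces from $J^*$ fit in the optimal schedule, whose speed has norm at most $B^{1/\alpha}$. By Lemma~\ref{lem:edf}, the other pieces of entry pool $v$ can be completed at speed $b_v$, which takes total time $Y_v/b_v$. Run these schedules simultaneously. Capacities of consecutive entry pools have ratio $2^{L/(\alpha-1)}\ge\sqrt2$, so the sum of these speeds is always at most $4$ times the largest one. The integral of its $\alpha$-th power is at most
\[
4^\alpha\sum_{v\text{ entry}}b_v^{\alpha-1}Y_v\le4^\alpha\,4^{\alpha-1}\sum_v2^{v+1}Y_v\le2\cdot16^\alpha S\le32^\alpha B .
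\]
The triangle inequality and the guarantee of BKP give $\|s_1\|_\alpha\le6\cdot33\,B^{1/\alpha}$.

Take $\sigma=W(16n)^{1/\alpha}+198$. Then $\sigma^{-\alpha}\int(s_1+s_2)^\alpha\le B$. Since $n=O(\log\alpha)$, we have $\sigma=2n+O(\log n)$.
\end{proof}

\begin{lemma}\label{lem:olow}
Every $1$-competitive algorithm, even a randomized one, has $\sigma\ge\log_2\alpha-O(\log\log\alpha)$.
\end{lemma}
\begin{proof}
Let $\alpha$ be large, $N=\lfloor\alpha/\ln^2\alpha\rfloor$ and $M=4N^4$. For all integers $0\le r<d\le N$, create a job with window $[r,d)$, volume $1/((d-r+1)\ln2)$ and value $M^d$. There are at most $N^2$ jobs, and their total volume is
\[
\frac1{\ln2}\sum_{k=1}^N\frac{N-k+1}{k+1}\ge\frac{N(\ln N-2)}{\ln2}\ge N(\log_2N-3).
\]

For an integer $1\le t\le N$, let $J_t$ be the set of jobs with $r<t\le d$. We first show that $J_t$ can be completed at speed $1$. For integers $x,y\ge1$, its jobs with windows in $[t-x,t+y-1)$ have volume at most $f(x,y)/\ln2$, where
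\[
f(x,y)=\sum_{i=1}^x\sum_{k=1}^y\frac1{i+k}.
\]
The function $f$ is symmetric and $f(1,1)<\ln2$. For $x\ge y$ we have $f(x,y)-f(x-1,y)\le\ln((x+y)/x)\le\ln2$. By induction, $f(x,y)\le(x+y-1)\ln2$, and Lemma~\ref{lem:edf} gives feasibility.

Consider the truncated instance consisting of the jobs released before $t$. Its optimum is at least $a(J_t)-N$, and its jobs outside $J_t$ have total value at most $N^2M^{t-1}$. If the algorithm misses a given job of deadline $t$ with probability $\psi$, then $1$-competitiveness requires
\[
\psi M^t\le N+N^2M^{t-1},\qquad\text{so}\qquad\psi\le\frac{2N^2}{M}=\frac1{2N^2}.
\]
Before time $t$, the truncated and full instances are indistinguishable. On the full instance, the algorithm therefore completes all jobs with probability at least $1/2$. Its expected energy cannot exceed the total value, so
\[
\frac N2\Bigl(\frac{\log_2N-3}{\sigma}\Bigr)^\alpha\le N^2M^N .
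\]
Since $\ln(2NM^N)/\alpha=O(1/\log\alpha)$, this gives $\sigma\ge\log_2N-O(1)$.
\end{proof}

\begin{theorem}\label{thm:one}
Consider one machine, allow jobs to be abandoned, and let $\alpha\to\infty$. There is a deterministic $1$-competitive algorithm with speed $\log_2\alpha+O(\log\log\alpha)$. Every $1$-competitive algorithm, deterministic or randomized, needs speed $\log_2\alpha-O(\log\log\alpha)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:value} and~\ref{lem:energy}, at speed $2n+O(\log n)$ we have
\[
\ALG\ge\bigl(a(J^*)+S/2\bigr)-\bigl(E^*+S/2\bigr)=\OPT .
\]
The lower bound is Lemma~\ref{lem:olow}.
\end{proof}

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:cover}
A finite family of intervals contains pairwise disjoint intervals whose total length is at least half the measure of its union.
\end{lemma}
\begin{proof}
Take a minimal subfamily with the same union and order it by left endpoints. By minimality, only consecutive members can meet. The odd-numbered members are therefore disjoint, and so are the even-numbered ones. Take the class with the larger total length.
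\end{proof}

\begin{lemma}\label{lem:edf}
Suppose that a pool runs its pending pieces by earliest deadline, and uses speed $s$ whenever it has a pending piece at a time outside a set $Z$. If a piece with window $[r,d)$ misses its deadline, then some interval $I\supseteq[r,d)$ has load greater than $s|I\setminus Z|$. In particular, if every interval $I$ has load at most $s|I|$, then speed $s$ suffices to complete all pieces.
\end{lemma}
\begin{proof}
Let $t_0\le r$ be the earliest time such that, throughout $I=[t_0,d)$, some piece with deadline at most $d$ is pending. During $I$ the pool runs only such pieces. None of them was released before $t_0$, since it would have been pending from its release on, contrary to the choice of $t_0$. So the pool processes at least $s|I\setminus Z|$ of its load on $I$, and some of that load remains unfinished. The last statement is the case $Z=\emptyset$.
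\end{proof}

\end{document}
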